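# One Quadratic Lyapunov Function Removes the Deadlocks Behind a Convex Obstacle: Sharp Conditioning Bounds for Fully Actuated First-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that combine a Control Lyapunov Function (CLF) with Control Barrier Functions (CBFs) can stall behind a convex obstacle. Known remedies move the target, redesign the obstacle, or reshape the CLF online. We show that, for fully actuated first-order systems with unbounded inputs, one fixed quadratic CLF is enough. If a compact convex obstacle lies in an open circular cone of half-angle $\theta<\pi/2$ with vertex at the goal, an explicit quadratic CLF with condition number at most $(1+\sin\theta)/(1-\sin\theta)$ has its descent blocked at just one point, its maximizer on the obstacle. This constant is optimal in every dimension $n\ge2$, even among strongly convex CLFs. One quadratic CLF also serves $N$ convex obstacles whenever some hyperplane through the goal misses them all, with a condition number bound that is linear in $N$ and optimal in order. For disjoint such obstacles, a fixed-target hybrid controller converges from every safe state if they are polytopes. If they are smooth, the standard quadratic program, with the drift cancelled, fails only on $N$ trajectories and their limit points.

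## I. Introduction

A safety constraint can stop a stabilizing controller short of its goal. In CLF-CBF control, this happens where the CLF gradient is an outward normal of an obstacle. Such points depend on both the obstacle and the CLF, and the designer chooses the latter. This paper determines how eccentric a fixed quadratic CLF must be, in the worst case, for none of them to trap the system.

### A. Literature Review

The CLF-CBF Quadratic Program (QP) of [3] can have asymptotically stable equilibria on the boundary of the safe set [4]. Related phenomena are studied in [5], [6]. For polytopes, Marley, Skjetne, and Teel [2] switch among the half-spaces of the facets while keeping the target fixed. Matias and Silvestre [1] observe that this fails when the equilibrium induced by a half-space lies on the facet itself, as it can for a square. They conclude that a fixed-target design needs a polytope tailored to the goal, and they introduce a sequence of intermediate targets instead. They also note that the induced equilibria depend on the CLF. Our question comes from that observation: *can the polytope and the target both be kept, with only the CLF tailored, and at what cost?*

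The closest work is that of Reis and Aguiar [7]. For quadratic barriers, they characterize the quadratic CLFs that create no stable undesired equilibrium, give a method for computing one, and reshape the CLF online. For potential fields, [8] gives sufficient conditions relating a convex potential to the curvature of the obstacles, and [9] modifies the dynamics to handle arbitrary ellipsoids. A local adjustment of the quadratic potential is suggested in [10] for when a curvature condition fails. Nonconvex navigation functions [11] and hybrid avoidance modes [12] cover broad classes of obstacles by other means. We know of no earlier result that provides one fixed quadratic CLF for an arbitrary convex obstacle, or a shape-independent bound on its conditioning.

Our argument for several obstacles borrows the idea behind Bang's solution of the plank problem [13] (see also [14]): choose one point from each set so as to maximize a joint functional.

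### B. Paper Overview

Section II reduces the absence of deadlocks to a geometric condition. Section III solves the single-obstacle problem with the optimal constant (Theorems 1 and 2). Section IV treats several obstacles that miss a hyperplane through the goal (Theorems 3 and 4). Section V derives the closed-loop guarantees (Theorems 5 and 6), and Section VI gives an example and a comparison with [1].

### C. Notation

The goal is the origin of $\mathbb R^n$, with $n\ge2$. An *obstacle* is a nonempty compact convex set that does not contain the origin. We write $x=(y,w)\in\mathbb R\times\mathbb R^{n-1}$ and $e=(1,0)$. For $S\succ0$, $\operatorname{cond}S$ is the ratio of its largest to its smallest eigenvalue. For $\theta\in[0,\pi/2)$, we set

$$T=\tan\theta,\qquad \mathcal W_\theta=\{(y,w):\|w\|<Ty\},\qquad \kappa^*(\theta)=\frac{1+\sin\theta}{1-\sin\theta}.$$

By strict separation, every obstacle lies in some $\mathcal W_\theta$ after a rotation.

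## II. Preliminaries and Problem Statement

As in [1, Problem 1], we consider $\dot x=f(x)+G(x)u$, where $f$ and $G$ are locally Lipschitz and $G(x)$ has full row rank everywhere. We cancel the drift by setting $u=-G^\top(GG^\top)^{-1}f+v$, which gives

$$\dot x=G(x)v. \tag{1}$$

The safe set $\mathcal C$ is the complement of the union of the interiors of the obstacles. Unless stated otherwise, $V(x)=\frac12x^\top Sx$ with $S\succ0$.

### A. Quadratic Program Formulation

Given barriers $h_i$ and gains $\alpha,\gamma,\omega>0$, the input $v(x)$ solves

$$\min_{v,\delta}\ \tfrac12\|v\|^2+\tfrac12\omega\delta^2\quad\text{s.t.}\quad \nabla V^\top Gv\le-\gamma V+\delta,\qquad \nabla h_i^\top Gv\ge-\alpha h_i\ \ \forall i. \tag{2}$$

The next lemma is essentially known [4], [7].

**Lemma 1.** *If $h_i(x)\ge0$ for all $i$, then (2) is feasible and $\dot V(x)\le0$. Moreover, $\dot V(x)=0$ if and only if $v(x)=0$, which holds if and only if*

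$$Sx=\sum_i\lambda_i\nabla h_i(x)\quad\text{for some }\lambda_i\ge0\text{ with }\lambda_ih_i(x)=0. \tag{3}$$

*Proof.* The pair $(0,\gamma V)$ is feasible, so the optimum satisfies $\|v\|^2+\omega\delta^2\le\omega(\gamma V)^2$. If $v\ne0$, then $\dot V\le\delta-\gamma V<0$. We have $v=0$ exactly when $(0,\gamma V)$ satisfies the Karush–Kuhn–Tucker (KKT) conditions. There, the multiplier of the CLF constraint is $\omega\gamma V$. Since $G^\top$ is injective, these conditions reduce to (3) for $x\neq0$. At $x=0$, both $v=0$ and (3) hold. ∎

### B. Blocking Points and Traps

**Definition 1.** A point $z$ of an obstacle $\mathcal O$ is a *blocking point* if $\nabla V(z)^\top(x-z)\le0$ for all $x\in\mathcal O$. A *trap* is a strict local minimizer of $V$ on $\mathcal C$ other than the origin.

A trap defeats every safe controller along which $V$ is nonincreasing, because trajectories that start sufficiently close to it stay close to it. Blocking points cannot be removed altogether, since any maximizer of $V$ on $\mathcal O$ is one. The following condition leaves no others.

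**Definition 2.** A matrix $S\succ0$ is *adapted* to $\mathcal O$, with *apex* $p\in\mathcal O$, if

$$x^\top S(p-x)>0\quad\text{for all }x\in\mathcal O\setminus\{p\}. \tag{4}$$

In the metric $S$, condition (4) places the obstacle in the ball with diameter $[0,p]$.

**Lemma 2.** *If $S$ is adapted to $\mathcal O$, then $p$ is the only blocking point of $\mathcal O$, and*

$$V(x)\le V(p)-V(x-p)\quad\text{for all }x\in\mathcal O. \tag{5}$$

*Proof.* Expanding gives $V(p)-V(x)-V(x-p)=x^\top S(p-x)$, which proves (5). Thus $p$ is the unique maximizer of $V$ on $\mathcal O$ and is blocking. Any other $z\in\mathcal O$ satisfies $\nabla V(z)^\top(p-z)>0$ and is not blocking. ∎

### C. Problem Statement

*Problem 1:* Given $\theta\in(0,\pi/2)$, find the least $\kappa$ such that every obstacle in $\mathcal W_\theta$ has an adapted matrix with $\operatorname{cond}S\le\kappa$, and construct that matrix.

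*Problem 2:* Find conditions under which one matrix is adapted to $N$ obstacles at once, and determine how its condition number must grow with $N$.

## III. CLF Design for One Obstacle

### A. Construction

Given an obstacle $\mathcal O\subset\mathcal W_\theta$, the design has three steps.

1. Set $c=(1+3T^2)/2$.
2. Find a maximizer $p=(y_p,w_p)$ of $cy^2+\|w\|^2$ over $\mathcal O$. For a polytope, it suffices to compare the vertices.
3. Set

$$s=\frac{w_p}{y_p},\qquad b=\frac{c+T^2}{c+\|s\|^2}\,s,\qquad S=\begin{bmatrix}1+4T^2-2b^\top s&b^\top\\ b&I_{n-1}\end{bmatrix}. \tag{6}$$

**Theorem 1.** *For every $n\ge2$ and every obstacle $\mathcal O\subset\mathcal W_\theta$, the matrix (6) is positive definite, is adapted to $\mathcal O$ with apex $p$, and satisfies $\operatorname{cond}S\le\kappa^*(\theta)$.*

*Proof.* We first locate the spectrum. Let $\nu=b^\top s$. Since $\|s\|<T$, we have $0\le\nu<T^2$. Also, $\|b\|^2=\nu(c+T^2-\nu)/c$. After an orthogonal change of the coordinates $w$, the matrix $S$ is the direct sum of $I_{n-2}$ and a $2\times2$ block whose half-trace and determinant are

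$$\tau=1+2T^2-\nu,\qquad \Delta=1+4T^2-3\nu-\frac{\nu(T^2-\nu)}{c}.$$

Direct expansion gives

$$(1+T^2)\Delta-\tau^2=(T^2-\nu)\Big(1+\nu-\frac{(1+T^2)\nu}{c}\Big).$$

The last factor is affine in $\nu$. It equals $1$ at $\nu=0$ and $(1+T^2)(1-T^2/c)>0$ at $\nu=T^2$. Hence $\Delta\ge\tau^2\cos^2\theta$, and the eigenvalues $\tau\pm\sqrt{\tau^2-\Delta}$ of the block lie in $[\tau(1-\sin\theta),\tau(1+\sin\theta)]$. The number $1$ is a diagonal entry of the block, so it lies in this interval too. Thus $S\succ0$ and $\operatorname{cond}S\le\kappa^*(\theta)$.

We now prove (4). Let $D=\operatorname{diag}(\sqrt c,I_{n-1})$ and $k=c/(c+T^2)>1/2$. For $x\in\mathcal O$, write $Dx=\ell\zeta$ and $Dp=\ell_p\zeta_p$ with $\ell,\ell_p>0$ and unit vectors $\zeta,\zeta_p$. The choice of $p$ gives $\ell\le\ell_p$. Put

$$t=e^\top\zeta,\qquad t_p=e^\top\zeta_p,\qquad \chi=\zeta^\top\zeta_p.$$

Since $x,p\in\mathcal W_\theta$, we have $t,t_p>\sqrt k$. Both unit vectors therefore make an angle below $\pi/4$ with $e$, so $\chi>0$.

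Using $\zeta_p=(\sqrt c,s)/\sqrt{c+\|s\|^2}$ and comparing entries, we find

$$kS=D\tilde SD,\qquad \tilde S=kI+t_p(e\zeta_p^\top+\zeta_pe^\top)-ee^\top.$$

Here $\tilde S\zeta_p=(k+t_p^2)\zeta_p$ and $\zeta^\top\tilde S\zeta=k+2tt_p\chi-t^2$. Consequently,

$$k\,x^\top S(p-x)=\ell(\ell_p-\ell)(k+t_p^2)\chi+\ell^2(t^2-k)(1-\chi)+\ell^2\chi(t-t_p)^2.$$

All three terms are nonnegative. The first two vanish together only if $\ell=\ell_p$ and $\chi=1$, that is, if $x=p$. ∎

**Remark 1.** Suppose that $d\le\|x\|\le R$ on $\mathcal O$, with $d>0$. Taking $e$ in the direction of the nearest point gives $e^\top x\ge(d/R)\|x\|$ on $\mathcal O$. Since $\kappa^*(\theta)<4/\cos^2\theta$, there is an adapted matrix with $\operatorname{cond}S\le4R^2/d^2$, whatever the shape of the obstacle.

### B. Optimality of the Constant

We use the classical Kantorovich inequality in its angular form.

**Lemma 3.** *If $\operatorname{cond}S\le\kappa^*(\vartheta)$ and $x\neq0$, the angle between $x$ and $Sx$ is at most $\vartheta$.*

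*Proof.* Scale $S$ so that its spectrum lies in $[1-\sin\vartheta,1+\sin\vartheta]$. Then $\|Sx-x\|\le\|x\|\sin\vartheta$. ∎

The constant in Theorem 1 cannot be lowered even if we allow nonquadratic CLFs and ask only for the absence of traps.

**Theorem 2.** *Let $n\ge2$ and $1\le\kappa<\kappa^*(\theta)$. There is a polytopic obstacle $\mathcal P\subset\mathcal W_\theta$ for which every $C^2$ function $V$ satisfying $\nabla V(0)=0$ and $\lambda I\preceq\nabla^2V\preceq\kappa\lambda I$ on $\mathbb R^n$, for some $\lambda>0$, has a trap.*

*Proof.* Write $\kappa=\kappa^*(\vartheta)$ with $\vartheta<\theta$. Choose a polytope $\mathcal D\subset\{w:\|w\|<T\}$ whose interior contains $\{w:\|w\|\le\tan\vartheta\}$, and let

$$\mathcal P=\{y(1,w):\tfrac12\le y\le1,\ w\in\mathcal D\}.$$

The unique minimizer $z$ of $V$ on $\{y\ge1\}$ has the form $(1,w)$, and $\nabla V(z)$ is a positive multiple of $e$. Also, $\nabla V(z)=\bar Sz$, where $\bar S=\int_0^1\nabla^2V(tz)\,dt$ has condition number at most $\kappa$. Lemma 3 gives $\|w\|\le\tan\vartheta$, so $z$ lies in the relative interior of a facet of $\mathcal P$. Near $z$, the safe set coincides with $\{y\ge1\}$. Hence $z$ is a trap. ∎

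## IV. Extending the Design to Several Obstacles

### A. Joint Construction

Suppose that a hyperplane through the origin misses the obstacles $\mathcal O_1,\dots,\mathcal O_N$, with $N\ge2$. By compactness, after a rotation they lie in $\mathcal W_\theta\cup(-\mathcal W_\theta)$ for some $\theta<\pi/2$. Each lies in one of the two cones, and (4) is invariant under $(x,p)\mapsto(-x,-p)$. We may therefore assume that all lie in $\mathcal W_\theta$. Overlaps are allowed in this subsection.

The matrix and the apexes are now chosen together. Set

$$\Lambda=\max\{1,2NT\},\qquad L=\Lambda+4NT^2,\qquad \varepsilon=\frac1{\Lambda+16NT^2}.$$

For $a\in\mathbb R^{n-1}$ and $p_i\in\mathcal O_i$, define

$$B_a=\begin{bmatrix}1&a^\top\\0&\sqrt\varepsilon\,I\end{bmatrix},\qquad \Psi(a,p_1,\dots,p_N)=\sum_{i=1}^N\ln\|B_ap_i\|-\frac L2\|a\|^2.$$

**Theorem 3.** *Let $N\ge2$ obstacles lie in $\mathcal W_\theta\cup(-\mathcal W_\theta)\subset\mathbb R^n$. Then $\Psi$ has a global maximizer $(a,p_1,\dots,p_N)$, and $S=B_a^\top B_a$ is adapted to every $\mathcal O_i$, with apex $p_i$. Moreover,*

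$$\operatorname{cond}S\le(\Lambda+16NT^2)\exp(\min\{1,2NT\})\le1+6NT+44NT^2. \tag{7}$$

*Proof. Step 1: the size of $a$.* Put $\eta=NT^2/L<1/4$. For $x\in\mathcal W_\theta$, we have $\|B_ax\|\le(1+T\|a\|)\|B_0x\|$, so

$$\Psi(a,p_1,\dots,p_N)\le\Psi(0,p_1,\dots,p_N)+NT\|a\|-\tfrac L2\|a\|^2.$$

Hence a maximizer exists and satisfies $T\|a\|\le2\eta<1$. Fix one. Then $y+a^\top w>0$ on $\mathcal W_\theta$. Define

$$g(x)=\nabla_a\ln\|B_ax\|=\frac{(y+a^\top w)\,w}{\|B_ax\|^2}.$$

Stationarity gives $La=\sum_ig(p_i)$. On $\mathcal W_\theta$, the quantity $a^\top g(x)$ is nonpositive if $a^\top w\le0$, and is otherwise at most $a^\top w/y\le T\|a\|$. Thus $L\|a\|^2\le NT\|a\|$, and

$$\|a\|\le\frac{NT}L,\qquad \|g(x)\|\le\frac{\|w\|}{y+a^\top w}\le\rho:=\frac T{1-\eta}\quad\text{on }\mathcal W_\theta. \tag{8}$$

*Step 2: two numerical inequalities.* Let

$$H=L+2N\rho^2=L\,\frac{1+\eta^2}{(1-\eta)^2},\qquad \beta=\arctan(\sqrt\varepsilon\rho).$$

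Since $N\ge2$, we have $\rho^2/H\le\eta/2$. Also, $\varepsilon^{-1}=L(1+12\eta)$ and

$$(1-\eta)^2(1+12\eta)-(1+\eta^2)(1+4\eta)=6\eta(1-4\eta)+8\eta^3>0,$$

so $\varepsilon H\le1/(1+4\eta)$. It follows that $\tan^2\beta\le\varepsilon H\eta/2<1/8$. Using $\cos2\beta\ge1-2\tan^2\beta$, we obtain

$$2\beta<\pi/2,\qquad \cos^42\beta\ge1-8\tan^2\beta\ge1-4\eta\varepsilon H\ge\varepsilon H. \tag{9}$$

*Step 3: exchanging one point.* Fix $i$ and $x\in\mathcal O_i\setminus\{p_i\}$, and put

$$r=\frac{\|B_ax\|}{\|B_ap_i\|},\qquad d=\frac{g(x)-g(p_i)}H.$$

For $z\in\mathcal W_\theta$, the Cauchy–Schwarz inequality gives $\|B_{a+d}z\|\ge\|B_az\|(1+d^\top g(z))$, and $|d^\top g(z)|\le2\rho^2/H<1/2$. Replace $(a,p_i)$ by $(a+d,x)$ in $\Psi$. Maximality, stationarity, and the bound $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ give

$$0\ge\ln r+d^\top\big(g(x)-g(p_i)\big)-\Big(N\rho^2+\frac L2\Big)\|d\|^2=\ln r+\frac{\|g(x)-g(p_i)\|^2}{2H}. \tag{10}$$

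*Step 4: condition (4).* Let $\zeta$ and $\zeta'$ be the unit vectors along $B_ax$ and $B_ap_i$, and let $\psi$ be the angle between them. Condition (4) is equivalent to $r<\cos\psi$. If $\psi=0$, this follows from (10) and $x\ne p_i$.

Suppose that $\psi>0$. By (8), both unit vectors are within angle $\beta$ of $e$, so $\psi\le2\beta$. Write $\zeta,\zeta'=m\cos(\psi/2)\pm\xi\sin(\psi/2)$ with $m,\xi$ orthonormal. Let the subscripts $0$ and $\perp$ denote the $y$ and $w$ components. Then $m_0\ge\cos\beta$ and $m_0^2+\xi_0^2\le1$. Since $\sqrt\varepsilon\,g(x)=\zeta_0\zeta_\perp$, and likewise for $p_i$,

$$\sqrt\varepsilon\,\big(g(x)-g(p_i)\big)=(m_0\xi_\perp+\xi_0m_\perp)\sin\psi.$$

The squared norm of the vector in parentheses on the right is

$$m_0^2+\xi_0^2-4m_0^2\xi_0^2=(2m_0^2-1)^2+(4m_0^2-1)(1-m_0^2-\xi_0^2)\ge\cos^22\beta.$$

Combining this with (9) and (10) yields

$$\ln r\le-\frac{\cos^22\beta\,\sin^2\psi}{2\varepsilon H}\le-\frac{\sin^2\psi}{2\cos^22\beta}\le-\frac{\tan^2\psi}2<-\frac12\ln(1+\tan^2\psi)=\ln\cos\psi.$$

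*Step 5: conditioning.* We have $B_a=B_0U$, where $U$ is a shear with

$$\|U\|=\|U^{-1}\|=\tfrac12\|a\|+\sqrt{1+\tfrac14\|a\|^2}\le\exp(\|a\|/2).$$

Therefore $\operatorname{cond}S\le\varepsilon^{-1}\exp(2\|a\|)$. By (8), $2\|a\|\le2NT/\Lambda=\min\{1,2NT\}$, which proves the first bound in (7). The second follows from $\exp(1)<2.75$ and $\exp(t)\le1+2t$ on $[0,1]$. ∎

### B. Optimality of the Growth Rate

**Theorem 4.** *Let $n=2$, $N\ge2$, and $\theta\in(0,\pi/2)$. Suppose that $\kappa=\kappa^*(\vartheta)$ satisfies*

$$\vartheta<\theta+(N-1)\arctan(T/\kappa). \tag{11}$$

*Then there are $N$ disjoint convex quadrilaterals in $\mathcal W_\theta$ for which every quadratic CLF with $\operatorname{cond}S\le\kappa$ has a trap. Condition (11) holds whenever $1\le\kappa\le1+\frac15N(T+T^2)$.*

*Proof.* Since (11) is strict, we may decrease $\theta$ slightly and build the obstacles in the closure of $\mathcal W_\theta$. Choose $\Omega$ such that

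$$\max\{0,\vartheta-\theta\}<\Omega<\min\{\pi/2-\theta,\ (N-1)\arctan(T/\kappa)\}.$$

Let $n_1,\dots,n_N$ be unit vectors with polar angles equally spaced from $-\Omega$ to $\Omega$. The quadrilaterals

$$\mathcal P_j=\{x\in\overline{\mathcal W_\theta}:d_j/2\le n_j^\top x\le d_j\}$$

are disjoint if the numbers $d_j>0$ grow fast enough.

Let $\operatorname{cond}S\le\kappa$. The polar angles of the cone $S\mathcal W_\theta$ form an interval $(\phi_-,\phi_+)$, and Lemma 3 gives $\phi_-<\Omega$ and $\phi_+>-\Omega$. Put $\psi=\phi_+-\phi_-$ and $\ell=\|S(1,T)\|\,\|S(1,-T)\|$. Then $4\|Se\|^2\ge2\ell(1+\cos\psi)$ and $2T\det S=\ell\sin\psi$, so

$$\kappa\ge\|Se\|^2/\det S\ge T\cot(\psi/2).$$

Thus $\psi\ge2\arctan(T/\kappa)$, which exceeds the spacing of the normals. Hence $S^{-1}n_j\in\mathcal W_\theta$ for some $j$. The minimizer of $V$ on $\{n_j^\top x\ge d_j\}$ is a positive multiple of $S^{-1}n_j$. It therefore lies in the relative interior of an edge of $\mathcal P_j$ and is a trap.

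For the last claim, suppose that (11) fails. Then $\kappa\ge\kappa^*(\theta)\ge1+2(T+T^2)$. In particular $T/\kappa\le1/2$, and so $0.9(N-1)T/\kappa\le\vartheta-\theta$. If $T\le1$, use $\vartheta\le\frac\pi2\sin\vartheta\le\frac\pi2(\kappa-1)/\kappa$. If $T\ge1$, use $\vartheta-\theta\le1/T$ and $\kappa\ge5$. Both cases give $\kappa-1\ge\frac14(N-1)(T+T^2)$. Since $\max\{2,(N-1)/4\}>N/5$, the claim follows. ∎

The trap found above is a blocking point that does not maximize $V$, so $S$ is not adapted. Restriction to a plane preserves (4) and does not increase the condition number. Hence, in every dimension, the least $\kappa_N(\theta)$ that suffices for a common adapted matrix in Theorem 3 satisfies

$$\tfrac15N(T+T^2)\le\kappa_N(\theta)-1\le44N(T+T^2).$$

For fixed $N$ and $\theta\to0$, (7) and (11) also give the exact leading term, $\kappa_N(\theta)=1+2N\theta+o(\theta)$.

### C. Obstacles in Arbitrary Directions

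**Corollary 1.** *Let each obstacle $\mathcal O_i$ lie in a closed circular cone with vertex at the origin, arbitrary unit axis $e_i$, and half-angle $\theta_i>0$. If $\sum_i\theta_i<\pi/2$, then one matrix is adapted to all the obstacles. Conversely, for $n=2$ and any $\theta_1+\theta_2=\pi/2$, there are two disjoint such obstacles for which every quadratic CLF has a trap.*

*Proof.* The zone theorem of Jiang and Polyanskii [15] states that if the sets $\{\xi:|\xi^\top e_i|\le\sin\theta_i\}$ cover the unit sphere, then $\sum_i2\theta_i\ge\pi$. Hence some unit vector $\xi$ satisfies $|\xi^\top e_i|>\sin\theta_i$ for all $i$. The hyperplane $\xi^\perp$ misses every obstacle, so Theorem 1 or Theorem 3 applies.

For the converse, let $R=\tan\theta_1$ and $d>2R$, and take

$$\mathcal O_1=\{1\le y\le2,\ |w|\le Ry\},\qquad \mathcal O_2=\{d\le w\le2d,\ |y|\le w/R\}.$$

Put $W=S^{-1}$. There is a trap on the edge $y=2$ if $|W_{12}|<RW_{11}$, and on the edge $w=2d$ if $|W_{12}|<W_{22}/R$. One of these holds because $W_{12}^2<W_{11}W_{22}$. ∎

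## V. Closed-Loop Guarantees

### A. Polytopes: Hybrid Control with a Fixed Target

Let $\mathcal O_1,\dots,\mathcal O_N$, with $N\ge1$, be disjoint polytopic obstacles with nonempty interiors. Describe the facets of $\mathcal O_i$ by $h_{ij}(x)=n_{ij}^\top x-d_{ij}$, with unit outward normals, and put $\bar h_i=\max_jh_{ij}$.

A *mode* $q=(q_1,\dots,q_N)$ selects one facet of each obstacle so that the functions $h_{iq_i}$ are simultaneously positive somewhere. Its cell and its gap are

$$\mathcal C_q=\{x:h_{iq_i}(x)\ge0\ \ \forall i\}\subset\mathcal C,\qquad \Gamma_q(x)=\max_i\big(\bar h_i(x)-h_{iq_i}(x)\big)\ge0.$$

Let $x_q$ minimize $V$ on $\mathcal C_q$, and define the synergy gap $\mu=\min\{\Gamma_q(x_q):x_q\ne0\}$, with $\min\emptyset=\infty$.

We use a hysteresis rule of the type in [2], with width $\sigma>0$. For $x\in\mathcal C_q$:

- The state may flow while $\Gamma_q(x)\le\sigma$, under (1) and (2) with the barriers $h_{iq_i}$.
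- The mode may jump when $\Gamma_q(x)\ge\sigma$, with $q_i^+\in\arg\max_jh_{ij}(x)$ for every $i$.

The initial mode is chosen by the same maximization. This always produces a mode, because at a safe point at most one $\bar h_i$ vanishes and the others are positive.

**Theorem 5.** *If $S$ is adapted to each of these polytopes, then $\mu>0$. For any $\sigma\in(0,\mu)$ and $x(0)\in\mathcal C$, every maximal solution exists for all $t\ge0$, stays in $\mathcal C$, jumps finitely many times, and converges to the origin. Moreover, $V$ is nonincreasing, so*

$$\|x(t)\|\le\sqrt{\operatorname{cond}S}\ \|x(0)\|.$$

*Proof.* Suppose that $x_q\ne0$ and $\Gamma_q(x_q)=0$. If constraint $i$ is active at $x_q$, then $\bar h_i(x_q)=0$, so $x_q\in\mathcal O_i$. By disjointness, and since $Sx_q\neq0$, exactly one constraint is active. Thus $Sx_q=\lambda n_{iq_i}$ with $\lambda>0$. Then $x_q$ is a blocking point of $\mathcal O_i$, and by Lemma 2 it is the unique maximizer of $V$ on $\mathcal O_i$. But it also minimizes $V$ on a facet, which has more than one point since $n\ge2$. This contradiction proves $\mu>0$.

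Fix a mode, and let $x^\circ$ satisfy $h_{iq_i}(x^\circ)>0$ for all $i$. At any $x$, an input with $G(x)v=\alpha(x^\circ-x)$ and a large $\delta$ satisfy the constraints of (2) strictly. The solution of a strictly convex QP with fixed cost and continuous constraint data is continuous wherever the QP is strictly feasible [16]. Hence flows exist. They remain in $\mathcal C_q$ because $\dot h_{iq_i}\ge-\alpha h_{iq_i}$.

By Lemma 1, $V$ is nonincreasing, so the state and its speed are bounded. A jump resets $\Gamma_q$ to zero, and $\Gamma_q$ is 2-Lipschitz. The states at consecutive jumps are therefore at least $\sigma/2$ apart. Jump times cannot accumulate, and maximal solutions exist for all $t\ge0$.

In mode $q$, (3) is the optimality condition for $x_q$, so $\dot V$ vanishes on $\mathcal C_q$ only there. If $x_q\ne0$, it lies outside the flow set because $\sigma<\mu$. For each $\epsilon>0$, the continuous function $\dot V$ is thus bounded above by a negative constant on the finitely many compact sets

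$$\{x\in\mathcal C_q:\Gamma_q(x)\le\sigma,\ \epsilon\le V(x)\le V(x(0))\}.$$

Hence $x(t)\to0$. Since consecutive jump states are at least $\sigma/2$ apart, only finitely many jumps occur. ∎

### B. Smooth Obstacles: Control Without Switching

**Theorem 6.** *Let $G$ be $C^1$. Let $h$ be $C^2$, with $\nabla h\ne0$ wherever $h=0$, and suppose that $\{h\le0\}$ is the union of disjoint obstacles $\mathcal O_1,\dots,\mathcal O_N$. Let $S$ be adapted to each $\mathcal O_i$, with apex $p_i$. Under (1) and (2) with the single barrier $h$, and for any positive gains:*

1. *$\mathcal C$ is forward invariant and the origin is asymptotically stable.*
2. *The other equilibria in $\mathcal C$ are $p_1,\dots,p_N$. Each is hyperbolic, with exactly one stable direction.*
3. *The safe initial states that do not converge to the origin consist of the points $p_i$ and one trajectory converging to each.*

*Proof.* Where $\nabla h\ne0$, the two constraints of (2) have linearly independent gradients in $(v,\delta)$. Near a safe point with $\nabla h=0$, the barrier constraint is inactive. The controller is therefore locally Lipschitz near $\mathcal C$, and $\mathcal C$ is forward invariant [3].

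By Lemmas 1 and 2, $\dot V<0$ on $\mathcal C$ except at the equilibria $0,p_1,\dots,p_N$. Thus the origin is asymptotically stable. By LaSalle's principle, every safe solution converges to one of these points.

Fix $p=p_i$. Both KKT multipliers $\lambda_V,\lambda_h$ are positive at $p$, so both constraints are active nearby. There, the multipliers solve a nonsingular linear system with $C^1$ coefficients. With $A=GG^\top$, the closed-loop field

$$F=A(-\lambda_V\nabla V+\lambda_h\nabla h)$$

is therefore $C^1$ near $p$ and satisfies $\nabla h^\top F=-\alpha h$. Its Jacobian $J$ at $p$ obeys $\nabla h(p)^\top J=-\alpha\nabla h(p)^\top$. Hence $E=\nabla h(p)^\perp$ is invariant under $J$, and the remaining eigenvalue is $-\alpha$.

Put $\lambda=\lambda_h(p)/\lambda_V(p)$. The function $V-\lambda h$ has a critical point at $p$ and equals $V$ on $\partial\mathcal O_i$. Expanding (5) along the boundary gives

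$$\xi^\top\big(\lambda\nabla^2h(p)-S\big)\xi\ge\xi^\top S\xi\quad\text{for all }\xi\in E.$$

In $A(p)^{-1}J\xi$, the derivatives of the multipliers contribute only multiples of $\nabla h(p)$. Thus, for nonzero $\xi\in E$,

$$\xi^\top A(p)^{-1}J\xi=\lambda_V(p)\,\xi^\top\big(\lambda\nabla^2h(p)-S\big)\xi>0.$$

All eigenvalues of $J|_E$ consequently have positive real part.

By the stable manifold theorem [17], the local stable manifold of $p$ is a curve transversal to $\partial\mathcal O_i$. Exactly one of its two branches is safe. Every nonconstant safe solution converging to $p$ eventually lies on that branch, so all such solutions belong to one trajectory. ∎

Theorem 6 covers the two continuous designs that deadlock in [1, Sec. II-C], namely the ellipsoidal fit and the log-sum-exp fit of [18]. Both barriers are convex with compact sublevel sets. If the goal lies strictly outside the fitted set, replacing the identity matrix by (6) gives almost global convergence.

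## VI. Example and Comparison with Previous Work

### A. A Square Obstacle

Let $\mathcal O=[1,3]\times[-1,1]$. For $S=I$, the point $(3,0)$ is a trap, which is the kind of failure reported in [1, Sec. V-B].

Take $T^2=5/3$, so that $c=3$, and choose the maximizing vertex $p=(3,1)$. Then $s=1/3$, $b=1/2$, and

$$S=\begin{bmatrix}22/3&1/2\\1/2&1\end{bmatrix},\qquad \operatorname{cond}S\approx7.67<\kappa^*(\theta)\approx8.55.$$

The three half-spaces that exclude the goal give the following values.

| Active half-space | Induced equilibrium $x_q$ | Gap $\Gamma_q(x_q)$ |
|---|---|---|
| $y\ge3$ | $(3,-3/2)$ | $1/2$ |
| $w\ge1$ | $(-3/44,1)$ | $47/44$ |
| $w\le-1$ | $(3/44,-1)$ | $41/44$ |

By Theorem 5, every $\sigma\in(0,1/2)$ yields convergence from the whole safe set.

### B. Comparison with Moving Targets

Like [1], our design handles any bounded convex polytope. It needs no intermediate targets, keeps a single Lyapunov function nonincreasing across all modes, and covers several disjoint polytopes under the hyperplane condition.

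The method of [1] has advantages that ours lacks. It allows the goal on the boundary of the polytope, lets the designer choose the synergy gap, and extends to higher-order systems. Here, the gap is determined by the geometry and can be small. Theorem 2 also shows that a fixed strongly convex CLF must, in the worst case, become ill-conditioned as $\theta\to\pi/2$, which is when moving the target is most useful.

## VII. Conclusion

For fully actuated first-order systems with unbounded inputs, the deadlocks behind a compact convex obstacle that excludes the goal can be removed by one offline choice of quadratic CLF. The worst-case condition number is exactly $(1+\sin\theta)/(1-\sin\theta)$, independently of the dimension and of the shape of the obstacle. For $N$ obstacles in a fixed double cone, it grows linearly in $N$.

We have not determined the exact value of $\kappa_N(\theta)$ for $N\ge2$. Theorem 3 also relies on a nonconvex maximization for which we claim no efficient algorithm. Higher-order dynamics and input bounds remain to be studied.
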